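# Limits of SHAP via sparse representations: the optimal bases for trees

Claude

*Autonomous unpublished manuscript*

## Abstract

FourierSHAP explains a predictor by expanding it in the Walsh–Hadamard basis and adding up the SHAP values of the terms. An ensemble of $T$ trees of depth $d$ has at most $T2^d$ leaves, yet its expansion can have order $T4^d$ terms. We determine how much of this overhead a different basis can remove. Orthonormal bases save at most a constant factor: in each of them, a random ensemble needs $\Omega(T4^d)$ terms to reach even $R^2=0.01$. Without orthogonality the answer is $\Theta(T3^d)$, and the Möbius basis is exactly optimal. We also allow the basis to be chosen after seeing the model. If the choice takes $b$ bits, the optimal sparsity of a tree is $4^d/b$ for orthonormal bases and $3^d/b^{\log_2(3/2)}$ for arbitrary bases, up to factors polynomial in $d$ and $\log n$.

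## 1 Introduction

SHAP values [14] divide a prediction among the features of the input. Their definition involves exponentially many coalitions, but they are linear in the predictor. One can therefore expand the predictor once in a convenient basis and explain every later input term by term.

Gorji, Amrollahi and Krause [7] carry this out in the Fourier basis of the Boolean cube. For a predictor with $n$ features and $k$ nonzero coefficients, and a background dataset $\mathcal D$, their algorithm FourierSHAP spends $\Theta(n|\mathcal D|k)$ operations per input. For tree ensembles they use the classical bound $k=O(T4^d)$ [13], and they prune small coefficients to gain speed. On two of their datasets, the advantage over other tree explainers shrinks as the depth, and with it $k$, grows. ProxySPEX [2] uses the same extraction of coefficients from trees.

The bound $4^d$ is the square of the number of leaves, and nothing in the approach requires the Fourier basis. One could try wavelets, biased characters, or a basis selected for the model at hand. The standard lower bound for arbitrary orthonormal bases [4, 10] gives only $\Omega(2^d)$ terms for a tree, so it leaves room for removing the whole overhead. We know of no earlier bound that excludes this. Appendix A discusses the literature.

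**Our contributions:** We find the best possible worst-case sparsity in each of the following settings.

| Setting | Orthonormal bases | Arbitrary bases |
|---|---|---|
| One basis, $T$ trees | $\Theta(T4^d)$ | $\Theta(T3^d)$ |
| One basis, $T$ trees, $n$ sufficiently large | exactly $1+T\frac{4^d-1}{3}$ | exactly $1+T\frac{3^d-1}{2}$ |
| Best of $2^b$ bases, one tree | $\tilde\Theta(4^d/b)$ | $\tilde\Theta\big(3^d/b^{\log_2(3/2)}\big)$ |

The first row holds for large $d$ when $n\ge 9d$ and $T2^d\le \lfloor n/d\rfloor^{\gamma d}$, for any fixed $\gamma<1/2$. The third holds for large $d$ when $n\ge 9d$ and $1\le b\le 2^d/(300d)$, and $\tilde\Theta$ hides factors polynomial in $d$ and $\log n$.

In these two rows, the orthonormal lower bounds also hold for very weak approximation, whether accuracy is measured on the predictions or on the SHAP values of a pruned expansion. They come from a fourth-moment inequality for random trees. The bounds for arbitrary bases come from comparing a general linear functional with a Möbius coefficient.

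## 2 Background

### 2.1 Shapley values

For a predictor $g:\{0,1\}^n\to\mathbb R$ and an instance $x^*$, let $v(R)=\mathbb E_x\, g(x^*_R,x_{[n]\setminus R})$, where $x$ is drawn from the background. The interventional SHAP value of feature $i$ is

$$\phi^g_i(x^*)=\frac1n\sum_{R\subseteq[n]\setminus\{i\}}\binom{n-1}{|R|}^{-1}\big(v(R\cup\{i\})-v(R)\big).$$

To measure errors in SHAP values, we take both the background and the instance to be uniform on the cube, and write $\|g\|_\phi^2=\mathbb E_{x^*}\sum_i\phi_i^g(x^*)^2$.

### 2.2 Fourier and Möbius representations

Inner products and norms of functions use the uniform probability measure on the cube. Put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $x^S=\prod_{i\in S}x_i$. The Fourier and Möbius expansions of $g$ are

$$g=\sum_S\hat g(S)\chi_S=\sum_S\tilde g(S)x^S .$$

Only the first of these bases is orthonormal. A function is *$k$-sparse* in a basis if it is a combination of at most $k$ basis elements. We write $\|\cdot\|_0$ for the number of nonzero entries of a vector. A *library* is a finite collection of bases of the space of functions on the cube.

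Under the uniform background, $\phi_i^g=\sum_{S\ni i}\hat g(S)\chi_S/|S|$ [18, Theorem 3.1]. Hence

$$\|g\|_\phi^2=\sum_{S\ne\emptyset}\frac{\hat g(S)^2}{|S|}.\tag{1}$$

A *$(T,d)$-forest* is a sum of $T$ decision trees of depth at most $d\le n$ with real leaf values. The following elementary upper bounds are the ones we will match. For the bounds $4^d$ and $3^d$, see also [11, 13].

**Proposition 1.** *Every $(T,d)$-forest has at most $1+T(4^d-1)/3$ Fourier terms and at most $1+T(3^d-1)/2$ Möbius terms. For each $0\le j\le d$, there is a library of at most $n^{2^j}$ orthonormal bases such that every depth-$d$ tree is $2^j4^{d-j}$-sparse in one of them. With arbitrary bases, the same holds with sparsity $2^j3^{d-j}$.* (Proof in Appendix B.1)

A monomial $x^S$ is the indicator of a leaf. The leaf formula of interventional TreeSHAP [15] therefore gives its SHAP values in $O(|S|)$ operations per background point. Thus the Möbius basis supports the same two-stage method, at a cost of $O(n+d|\mathcal D|T3^d)$ per instance.

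## 3 Random trees are spread out in every basis

Choose $d$ disjoint groups of $m$ features, so that $n\ge md$, and call them *layers* $1,\dots,d$. A *random tree of height $h\le d$* is a complete binary tree whose leaves have height $0$. Each node of height $r\ge1$ queries an independent, uniformly random feature of layer $r$.

The leaf values are independent uniform signs. If they are instead independent standard Gaussians, we call the tree *Gaussian*. A *random forest* is a sum $F=f_1+\dots+f_T$ of independent random trees of height $d$.

A *transversal* is a set with at most one feature from each layer and no other features. Write $S_{\le r}$ for the part of $S$ in layers $1,\dots,r$. Let $V$ be the span of the transversal monomials $x^S$. All our random forests lie in $V$.

### 3.1 Correlations with a fixed function

For a random tree $f$ of height $h$, and transversals $S,R$ in layers $1,\dots,h$, we show in Appendix B.2 that

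$$\mathbb E\,\hat f(S)\hat f(R)=2^{-h}m^{-|S|}\,\mathbf 1_{S=R}.\tag{2}$$

The expected energy is thus distributed like a random set that independently misses each layer with probability $1/2$, and otherwise picks a uniform feature from it. Define

$$\omega_h(S)=\sum_{r=0}^h2^r m^{-|S_{\le r}|}.$$

This weight is large for sets that miss unusually many of the lowest layers. Such frequencies are shared by many leaves, but they carry little energy.

**Lemma 1.** *Let $m\ge9$ and $M\ge1$, and let $f$ be a random tree of height $h$. The frequencies with $\omega_h(S)>M$ carry expected energy at most $18/\sqrt M$. If the Fourier support of $g$ consists of transversals in layers $1,\dots,h$ with $\omega_h(S)\le M$, then*

$$\mathbb E\langle f,g\rangle^2\le M4^{-h}\|g\|^2,\qquad \mathbb E\langle f,g\rangle^4\le 6M4^{-h}\|g\|^2\;\mathbb E\langle f,g\rangle^2 .$$

(Proof in Appendix B.2)

The form of the second inequality lets us sum it over an orthonormal basis, because the second moments on the right add up to at most one. After the exceptional frequencies are removed, the fourth powers of the coefficients of $f$ therefore add up to $O(4^{-h})$ in expectation. By Cauchy–Schwarz, a constant share of the energy then requires $\Omega(4^h)$ coefficients.

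### 3.2 Vanishing of a fixed linear functional

In a general basis the sizes of coefficients carry no information, so we count how often they vanish.

**Lemma 2.** *Let $m\ge2$, let $f$ be a Gaussian random tree of height $d$, and let $S$ be a transversal. Every linear functional $\lambda$ on $V$ with $\lambda(x^S)\ne0$ satisfies*

$$\Pr[\lambda(f)\ne0]\ \ge\ \Pr[\tilde f(S)\ne0].$$

(Proof in Appendix B.4)

Among all functionals that detect the monomial $x^S$, its Möbius coefficient is thus the one most likely to vanish on a tree.

## 4 Lower bounds for sparse representations of trees

We begin with orthonormal bases. The library is fixed in advance. The choice of a basis from it, of the terms, and of their coefficients may depend on the forest in any way.

**Theorem 3.** *For all $\gamma\in(0,1/2)$ and $\eta\in(0,1)$ there are $c>0$ and $d_0$ with the following property. Suppose that*

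$$m\ge9,\qquad d\ge d_0,\qquad T2^d\le m^{\gamma d},\qquad 0\le b\le cT2^d,\qquad k\le c\,\frac{T^2\,4^d}{T+b}.$$

*Fix a library of at most $2^b$ orthonormal bases. With probability at least $1-\eta$ over the random forest $F$, every $g$ that is $k$-sparse in some basis of the library satisfies*

$$\|F-g\|^2\ge(1-\eta)\|F\|^2,$$

*and every such $g$ with $\|g\|\le\|F\|$ also satisfies*

$$\|F-g\|_\phi^2\ge(1-\eta)\|F\|_\phi^2 .$$

(Proof in Appendix B.3)

Every pruned orthonormal expansion of $F$ has $\|g\|\le\|F\|$. Taking $b=0$ shows that, on these forests, no orthonormal basis and no pruning rule improves the sparsity in [7] by more than a constant factor. For a single tree, $n=9d$ features suffice, since $2\le9^{1/3}$.

For $T=1$, Proposition 1 achieves $k=4^d\log_2 n/b$ whenever $b=2^j\log_2 n$. The dependence on $b$ is therefore optimal up to a factor $O(\log n)$.

The threshold $\gamma=1/2$ is also optimal for this distribution. By (2), all but a vanishing share of the expected energy lies on transversals of size at most $(1/2+o(1))d$. There are at most $2^dm^{(1/2+o(1))d}$ of these. This is $o(T4^d)$ once $T2^d\ge m^{\gamma d}$ for a fixed $\gamma>1/2$.

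We now drop orthogonality and consider exact representations. Here the Möbius basis is optimal without even a constant-factor loss.

**Theorem 4.** *Let $m\ge2$, and let $F$ be a Gaussian random forest with any $T$ and $d$. Every injective linear map $A:V\to\mathbb R^I$ satisfies*

$$\mathbb E\|AF\|_0\ \ge\ \mathbb E\|\tilde F\|_0 .$$

*The right side is at least $T3^d/10$ if $m\ge9$, $d\ge20$ and $T\le(m/2)^{d/2}$.*

*Moreover, let $\mathcal G$ be a family of functions in which every subfamily of size at most $3k$ is linearly independent. If every $(T,d)$-forest is a combination of at most $k$ members of $\mathcal G$, then $k\ge\mathbb E\|\tilde F\|_0$.* (Proof in Appendix B.5)

The first statement covers the coordinates in any basis, as well as redundant linear transforms. The second covers overcomplete dictionaries under an independence condition of the kind used in sparse recovery.

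Adapting the basis to the tree helps less here than in the orthonormal case. Put $\alpha=\log_2(3/2)$.

**Theorem 5.** *Let $n\ge9d$ and $1\le b\le 2^d/(300d)$. For every library of at most $2^b$ bases, some depth-$d$ tree has more than*

$$\frac{3^d}{6\,(300\,d\,b)^{\alpha}}$$

*nonzero coefficients in each basis of the library.* (Proof in Appendix B.6)

Proposition 1 gives the corresponding upper bound $O\big(3^d(\log n/b)^\alpha\big)$. In particular, for $n=9d$, tuning a basis with $\mathrm{poly}(n)$ bits changes neither the exponential base $4$ nor the exponential base $3$.

Finally, when features are plentiful, the first part of Proposition 1 cannot be improved by a single term, at any depth.

**Proposition 2.** *Fix $T$ and $d$, and let $n$ be sufficiently large. In every orthonormal basis, some $(T,d)$-forest has at least $1+T(4^d-1)/3$ nonzero coefficients. In every basis, some $(T,d)$-forest has at least $1+T(3^d-1)/2$.* (Proof in Appendix B.7)

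## Conclusions

The factor $4^d$ in FourierSHAP comes from orthogonality, and the Walsh–Hadamard basis is already the best orthonormal choice for trees. Giving up orthogonality lowers the factor to $3^d$ and no further. Lowering either exponential base by adapting the basis to the tree takes exponentially many bits of information about the tree.

## A Relevant work

### A.1 Lower bounds over all bases

Kashin [10] and Donoho [4] prove lower bounds for every orthonormal basis by embedding a hypercube in the function class; see [12] for a survey. Varying the leaf signs of one tree gives a hypercube of dimension $2^d$.

Trees contain no much larger hypercube. They lie in a union of at most $n^{2^d}$ subspaces of dimension $2^d$, and each such subspace contains at most $2^{2^d}$ vertices of any hypercube. The dimension is therefore at most $2^d\log_2(2n)$. Our bounds exceed this limit by using the fact that one basis must serve many different tree structures.

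Selecting a basis from a library goes back to Coifman and Wickerhauser [3]. Donoho [5] relates it to recursive partitioning. The libraries in Proposition 1 are of that type.

### A.2 Sparse representations for explanations

Morales [18] extends Fourier formulas for SHAP to product measures and bounds the effect of truncation. Sparse Möbius transforms are developed in [6, 9]. Erginbas et al. [6] point out that a conjunction is much sparser in the Möbius basis than in the Fourier basis, while the coherence of the Möbius basis obstructs compressed sensing. Theorem 3 shows that, for trees, no orthonormal basis reproduces this gain.

### A.3 Proof techniques

Inequality (4) below is proved by the usual induction for Bonami's lemma [1; 19, Chapters 9–10]. Its scalar version for symmetric random variables is known. We also use two concentration inequalities.

- **Bounded differences [17].** In a product of $N$ probability spaces, events $E,E'$ at Hamming distance at least $\varepsilon N$ satisfy $\Pr[E]\Pr[E']\le e^{-\varepsilon^2N}$. This follows by applying the two tail bounds $e^{-2u^2/N}$ to the distance from $E$.
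- **Lower tails [16].** Independent nonnegative variables $Y_i$ satisfy, for $u>0$,
$$\Pr\Big[\sum Y_i\le\sum\mathbb EY_i-u\Big]\le\exp\Big(-\frac{u^2}{2\sum\mathbb EY_i^2}\Big).$$

## B Proofs

For a node $w$, let $1_w$ be the indicator that the input reaches $w$. If $w$ queries feature $i$, its children $w0,w1$ satisfy $1_{w0}=(1-x_i)1_w$ and $1_{w1}=x_i1_w$.

We use the following observation twice. Suppose each leaf $\ell$ of a random tree carries a number $Y_\ell\ge0$ determined by the queries above it. For each node $w$, leaves included, let $\bar Y_w$ be the conditional expectation of the sum of $Y_\ell$ over the leaves of its subtree, given the queries strictly above $w$. Then

$$\mathbb E\Big(\sum_\ell Y_\ell\Big)^2=\sum_\ell\mathbb EY_\ell^2+2\sum_{w\text{ internal}}\mathbb E\,\bar Y_{w0}\bar Y_{w1}\ \le\ 2\sum_w\mathbb E\bar Y_w^2 .\tag{3}$$

The equality groups pairs of leaves by their lowest common ancestor, whose two subtrees are conditionally independent. The inequality uses $2yz\le y^2+z^2$.

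### B.1 Proof of Proposition 1

We may assume that each tree is complete and that no path repeats a feature. A tree with root feature $i$ and subtrees $f_0,f_1$ computes

$$f=\tfrac12(f_0+f_1)+\tfrac12\chi_{\{i\}}(f_0-f_1)=f_0+x_i(f_1-f_0).$$

The maximum number $s_d$ of nonconstant terms therefore obeys $s_d\le4s_{d-1}+1$ in the Fourier basis and $s_d\le3s_{d-1}+1$ in the Möbius basis, with $s_0=0$. This gives the first claim.

The top $j$ levels of a tree partition the cube into $2^j$ subcubes, and at most $n^{2^j}$ partitions arise. For each partition, take the union of the normalized Fourier bases of its cells, or the union of their Möbius bases. On each cell the tree has depth $d-j$, which gives the second claim. ∎

### B.2 Proof of Lemma 1

**Paths.** Encode the path to a leaf $\ell$ by a vector $\xi$. Set $\xi_i=1$ if the path requires $x_i=0$, set $\xi_i=-1$ if it requires $x_i=1$, and set $\xi_i=0$ otherwise. With $\xi^S=\prod_{i\in S}\xi_i$,

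$$1_\ell=2^{-h}\sum_S\xi^S\chi_S .$$

For a uniformly random leaf of a random tree, the restrictions of $\xi$ to the layers are independent, uniformly random signed coordinate vectors. Thus $\mathbb E\,\xi^S\xi^R=m^{-|S|}\mathbf 1_{S=R}$ for transversals. The $2^h$ leaf signs are independent, so (2) follows.

**Energy and second moment.** Draw $S$ with probability $2^{-h}m^{-|S|}$. Since $m\ge9$,

$$\mathbb E\sqrt{\omega_h(S)}\le\sum_{r\ge0}2^{r/2}\Big(\frac{1+m^{-1/2}}2\Big)^r\le\sum_{r\ge0}\Big(\frac{2\sqrt2}{3}\Big)^r<18 .$$

Markov's inequality gives the energy bound. If $\omega_h(S)\le M$, then $2^hm^{-|S|}\le M$. The second-moment bound now follows from (2).

**Fourth moment along one path.** We claim that, for real coefficients indexed by transversals,

$$\Big\|\sum_Sc_S\,\xi^S\Big\|_4^2\le\sum_Sm^{-|S|/2}c_S^2 .\tag{4}$$

Induct on the number of layers; the case of no layers is trivial. Separate one layer and write the sum as $X=X_0+\sum_i\xi_iX_i$. Put $a_0=\|X_0\|_4^2$ and $a=\sum_i\|X_i\|_4^2$, where $i$ ranges over that layer. By Cauchy–Schwarz,

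$$\mathbb EX^4=\mathbb EX_0^4+\frac6m\sum_i\mathbb EX_0^2X_i^2+\frac1m\sum_i\mathbb EX_i^4\le a_0^2+\frac6ma_0a+\frac{a^2}m\le\Big(a_0+\frac a{\sqrt m}\Big)^2 .$$

The last step uses $m\ge9$. Applying the induction hypothesis to $X_0$ and each $X_i$ proves (4).

**Fourth moment of the tree.** Set $Y_\ell=\langle1_\ell,g\rangle^2$. Averaging over the leaf signs and applying (3) gives

$$\mathbb E\langle f,g\rangle^4\le3\,\mathbb E\Big(\sum_\ell Y_\ell\Big)^2\le6\sum_w\mathbb E\bar Y_w^2 .$$

For a node $w$ of height $r$, averaging over the path below $w$ yields

$$\bar Y_w=2^r4^{-h}\sum_{S'}m^{-|S'|}\Big(\sum_{S''}\hat g(S'\cup S'')\,\xi^{S''}\Big)^2 .$$

Here $S'$ ranges over transversals in layers at most $r$, $S''$ ranges over transversals in layers $r+1,\dots,h$, and $\xi$ encodes the path to $w$.

Take $w$ uniformly among the nodes of height $r$. Minkowski's inequality, (4) and Cauchy–Schwarz give

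$$\mathbb E\bar Y_w^2\le4^r16^{-h}\Big(\sum_{S',S''}m^{-|S'|-|S''|/2}\,\hat g(S'\cup S'')^2\Big)^2\le4^r16^{-h}\|g\|^2\sum_Sm^{-|S|-|S_{\le r}|}\,\hat g(S)^2 .$$

There are $2^{h-r}$ nodes of height $r$. Summing over $r$ and using (2),

$$\mathbb E\langle f,g\rangle^4\le6\cdot8^{-h}\|g\|^2\sum_S\omega_h(S)\,m^{-|S|}\hat g(S)^2\le6M4^{-h}\|g\|^2\,\mathbb E\langle f,g\rangle^2 .\qquad∎$$

### B.3 Proof of Theorem 3

We reveal the top levels of the forest and apply Lemma 1 to the independent subtrees below them. Concentration over these subtrees then allows a union bound over the library.

**Parameters.** Let $\gamma'=(\gamma+1/2)/2$ and $s=\lceil\gamma'd\rceil$. Set

$$a=\frac\eta{28},\quad M=\Big(\frac{18}{a^3}\Big)^2,\quad\rho=\Big\lceil\frac3{\gamma'-\gamma}\Big\rceil,\quad\varepsilon=\frac{a^2}{4\rho},\quad C=\frac{\ln(4/a)}{\varepsilon^2},\quad c=\frac{a^5}{96MC}.$$

Throughout, $d$ is sufficiently large in terms of $\gamma$ and $\eta$. Let $j$ be the least integer with $N:=T2^j\ge C(T+b)$. Then $N\le2C(T+b)$, and $j\le d$ because $b\le cT2^d$. Put $h=d-j$ and write

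$$F=\sum_w1_wf_w ,$$

where $w$ ranges over the $N$ nodes of height $h$ and the $f_w$ are independent random trees of height $h$. Call the queries above height $h$ the *top*. We write $\mathbb E'$ and $\Pr'$ for conditioning on the top.

Let $P$ be the Fourier projection onto transversals with $|S|\ge s$ and $\omega_h(S)\le M$. By (2), Lemma 1 and the binomial tail bound,

$$\mathbb E\|F-PF\|^2\le2a^3T.\tag{5}$$

For an orthonormal basis $\mathcal B$, let $Z_{\mathcal B}$ be the largest norm of a projection of $PF$ onto the span of at most $k$ elements of $\mathcal B$. This is a $1$-Lipschitz function of $PF$. By Cauchy–Schwarz, $Z_{\mathcal B}^4\le k\sum_{e\in\mathcal B}\langle PF,e\rangle^4$.

**Step 1: a conditional bound valid for every basis.** Put $\kappa=M2^{-j}4^{-h}$. For a unit vector $e$, let $g_w$ be the average of $1_w\cdot Pe$ over all features outside layers $1,\dots,h$. Then

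$$\langle PF,e\rangle=\sum_w\langle f_w,g_w\rangle ,$$

and each $g_w$ satisfies the support condition of Lemma 1. Cauchy–Schwarz gives $\|g_w\|^2\le2^{-j}\|1_wPe\|^2$. Within one tree the indicators $1_w$ partition the cube, so the values $\|g_w\|^2$ in that tree add up to at most $2^{-j}$.

Let $\Sigma_t$ be the conditional covariance operator of $Pf_t$, where $f_t$ is the $t$-th tree, and let $\Sigma=\sum_t\Sigma_t$. We have $\operatorname{tr}\Sigma_t\le1$. The second-moment bound of Lemma 1 shows that $\|\Sigma_t\|_{\rm op}\le\kappa$.

Given the top, the variables $\langle f_w,g_w\rangle$ are independent and symmetric. The fourth-moment bound of Lemma 1 therefore gives

$$\mathbb E'\langle PF,e\rangle^4\le6\kappa\langle e,\Sigma e\rangle+3\langle e,\Sigma e\rangle^2 .$$

Sum over $e\in\mathcal B$, using $\sum_e\langle e,\Sigma e\rangle^2\le\operatorname{tr}\Sigma^2$ and $\operatorname{tr}\Sigma_t^2\le\kappa$. We obtain

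$$\mathbb E'Z_{\mathcal B}^4\le k\Lambda,\qquad\Lambda:=9\kappa T+3\sum_{t\ne t'}\operatorname{tr}(\Sigma_t\Sigma_{t'}).\tag{6}$$

The nonnegative variable $\Lambda$ does not depend on $\mathcal B$.

The operators $\Sigma_t$ are independent. By (2), their common mean has trace at most $1$ and operator norm at most $2^{-d}m^{-s}$. Since $T2^d\le m^s$, the last sum in (6) has expectation at most $T^22^{-d}m^{-s}\le T4^{-d}\le\kappa T$. Hence

$$\mathbb E\Lambda\le12\kappa T=12MN4^{-d}.\tag{7}$$

**Step 2: few subtrees carry little energy.** Let $G$ be the event that every transversal of size $s$ lies on a root-to-leaf path in fewer than $\rho$ trees. A fixed such transversal lies on a path of a given tree with probability at most $2^dm^{-s}$. There are at most $(m+1)^d\le m^{2d}$ transversals, so

$$\Pr[G^c]\le m^{2d}\,(T2^dm^{-s})^\rho\le m^{-d}.$$

Suppose $G$ holds, and let $U$ be a set of nodes of height $h$. Split $\sum_{w\in U}1_wf_w$ into one part per tree. The squared norms of the parts add up to $2^{-j}|U|$. Each frequency of size at least $s$ occurs in fewer than $\rho$ parts. Cauchy–Schwarz at each frequency gives

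$$\Big\|P\sum_{w\in U}1_wf_w\Big\|^2\le\rho\,2^{-j}|U|=\frac{\rho T|U|}N .$$

Now take two forests in $G$ that have the same top and differ in at most $\varepsilon N$ subtrees. Their values of $Z_{\mathcal B}$ differ by at most $2\sqrt{\rho\varepsilon T}=a\sqrt T$.

**Step 3: the union bound.** By (7) and Markov's inequality, with probability at least $1-a-4m^{-d}$ the top satisfies

$$\Lambda\le12MN4^{-d}/a\qquad\text{and}\qquad{\Pr}'[G^c]\le1/4.$$

Fix such a top. For every $\mathcal B$, (6) and the bounds on $k$ and $N$ give

$$\mathbb E'Z_{\mathcal B}^4\le24MCc\,T^2/a=a^4T^2/4 .$$

The event $G\cap\{Z_{\mathcal B}\le a\sqrt T\}$ thus has conditional probability at least $1/2$. By Step 2, its Hamming distance from $G\cap\{Z_{\mathcal B}>2a\sqrt T\}$ exceeds $\varepsilon N$. By bounded differences, the latter event has conditional probability at most $2e^{-\varepsilon^2N}$. Summed over the library, these probabilities are at most

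$$2^{b+1}e^{-\varepsilon^2N}\le2^{b+1}(a/4)^{b+1}\le a .$$

**Step 4: predictions and SHAP values.** We exclude three further events.

- By (5), $\|F-PF\|>a\sqrt T$ has probability at most $2a$.
- By (2), independent trees satisfy $\mathbb E\langle f,f'\rangle^2\le2^{-d}$. Hence $\mathbb E(\|F\|^2-T)^2\le2T^22^{-d}$, and $\|F\|^2<T/2$ has probability at most $8\cdot2^{-d}$.
- Let $D$ multiply $\chi_S$ by $d/(2|S|)$ for $S\ne\emptyset$, and annihilate constants. Under the energy distribution (2), $|S|$ is $\mathrm{Bin}(d,1/2)$. Splitting according to whether $\big||S|-d/2\big|\le d^{2/3}$ gives $\mathbb E\|DF-F\|^2=O(Td^{-2/3})$. So $\|DF-F\|>a\sqrt T$ has probability at most $a$.

All excluded events, including $G^c$, have total probability at most $6a\le\eta$ for large $d$. Outside them, every projection $\Pi$ onto at most $k$ elements of a library basis satisfies

$$\|\Pi F\|\le3a\sqrt T\le5a\|F\|,$$

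and also $\|DF-F\|\le2a\|F\|$. For $g$ in the range of $\Pi$, we get $\|F-g\|^2\ge(1-25a^2)\|F\|^2$. This proves the first claim.

If in addition $\|g\|\le\|F\|$, then $\langle DF,g\rangle\le7a\|F\|^2$, while $\langle DF,F\rangle\ge\frac12\|F\|^2$. By (1),

$$\frac{\|F-g\|_\phi^2}{\|F\|_\phi^2}\ge1-\frac{2\langle DF,g\rangle}{\langle DF,F\rangle}\ge1-28a=1-\eta .\qquad∎$$

### B.4 Proof of Lemma 2

Given the queries, $\lambda(f)$ is a centered Gaussian with variance $\sum_\ell\lambda(1_\ell)^2$. Up to a null event, it is nonzero exactly when $\lambda(1_\ell)\ne0$ for some leaf $\ell$.

Let $q_r(S)$ be the probability that the Möbius coefficient at $S_{\le r}$ of a Gaussian random tree of height $r$ is nonzero. From $f=f_0+x_i(f_1-f_0)$ we get $q_0=1$ and

$$q_r=\begin{cases}q_{r-1}&\text{if $S$ misses layer $r$,}\\[2pt] (2q_{r-1}-q_{r-1}^2)/m&\text{otherwise.}\end{cases}\tag{8}$$

We search for a leaf with $\lambda(1_\ell)\ne0$ by marking nodes from the root down. Every marked node $w$ of height $r$ will satisfy

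$$\lambda\big(1_w\,x^{S_{\le r}}\big)\ne0.\tag{9}$$

Fix a cyclic order on each layer, and mark the root. Suppose $w$ is marked, has height $r\ge1$, and queries $i$. Put $S'=S_{\le r-1}$.

1. Suppose $S$ misses layer $r$. Since $1_w=1_{w0}+1_{w1}$, some child satisfies (9). Mark the first such child.
2. Suppose $S$ contains the feature $i_0$ of layer $r$, and $\lambda(1_wx^{S'})\ne0$. Again some child satisfies (9). Mark the first such child if $i$ is $i_0$ or its successor. Otherwise mark neither child.
3. Suppose $S$ contains the feature $i_0$ of layer $r$, and $\lambda(1_wx^{S'})=0$. If $i=i_0$, then
$$\lambda(1_{w1}x^{S'})=-\lambda(1_{w0}x^{S'})=\lambda(1_wx^{S_{\le r}})\ne0,$$
and we mark both children. Otherwise mark neither child.

Whether $w$ is marked, and which case applies to it, depend only on the queries strictly above $w$. We claim that, given these queries, the subtree of a marked node of height $r$ contains a marked leaf with probability at least $q_r$.

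This is clear for $r=0$. By induction, the three cases give probabilities at least

$$q_{r-1},\qquad \frac{2q_{r-1}}m,\qquad\frac{1-(1-q_{r-1})^2}m,$$

respectively, and each is at least the corresponding value in (8). A marked leaf has $\lambda(1_\ell)\ne0$ by (9), so the lemma follows. ∎

We record one more property for Appendix B.6. The expected number of marked children is $1$ in case 1 and $2/m$ in cases 2 and 3. Hence a marked node of height $r$ has, in conditional expectation, exactly $(2/m)^{|S_{\le r}|}$ marked leaves in its subtree.

### B.5 Proof of Theorem 4

**Optimality.** Let $\lambda_a$, $a\in I$, be the coordinates of $A$. The matrix $\big(\lambda_a(x^S)\big)_{a,S}$ has full column rank. A nonzero term in the determinant of a nonsingular maximal square submatrix gives an injection $S\mapsto a(S)$ with $\lambda_{a(S)}(x^S)\ne0$.

Almost surely, a functional is nonzero on $F$ exactly when it is nonzero on at least one of the trees. By Lemma 2,

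$$\mathbb E\|AF\|_0\ge\sum_S\big(1-(1-q_d(S))^T\big)=\mathbb E\|\tilde F\|_0 .$$

**Size.** Let $m\ge9$. Put $\sigma_r=\sum_Sq_r(S)$ and $\tau_r=\sum_Sq_r(S)^2$, with sums over transversals in layers $1,\dots,r$. Then $\sigma_0=\tau_0=1$, and (8) gives

$$\sigma_r=3\sigma_{r-1}-\tau_{r-1},\qquad\tau_r\le(1+4/m)\,\tau_{r-1}.$$

Therefore

$$\sigma_r\ge3^r\Big(1-\frac13\sum_{i\ge0}\Big(\frac{13}{27}\Big)^i\Big)=\frac5{14}\,3^r .\tag{10}$$

Also $q_d(S)\le(2/m)^{|S|}$. If $T\le(m/2)^{d/2}$ and $|S|\ge d/2$, then $Tq_d(S)\le1$, and so $1-(1-q_d(S))^T\ge Tq_d(S)/2$. The remaining sets contribute at most $\sum_{i<d/2}\binom di2^i\le\frac12\,8^{d/2}$ to $\sigma_d$. For $d\ge20$,

$$\mathbb E\|\tilde F\|_0\ge\frac{T3^d}2\Big(\frac5{14}-\frac12\Big(\frac89\Big)^{10}\Big)\ge\frac{T3^d}{10}.$$

**Dictionaries.** Each $(T,d)$-forest $g$ has a unique coefficient vector $B(g)$ over $\mathcal G$ with at most $k$ nonzero entries. The map $B$ is homogeneous. If $g$, $g'$ and $g+g'$ are all $(T,d)$-forests, then $B(g)+B(g')-B(g+g')$ is a $3k$-sparse representation of zero, so it vanishes.

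Define a linear map $A$ on $V$ by $Ax^S=B(x^S)$. It is injective because $Ag$ represents $g$.

A conjunction on a transversal that contains a negated feature is the difference of two such conjunctions with fewer negations. By induction, $A$ and $B$ agree on all these conjunctions. Adding the leaves of $F$ one at a time, with the remaining leaf values set to zero, shows that $AF=B(F)$. Hence $k\ge\mathbb E\|AF\|_0\ge\mathbb E\|\tilde F\|_0$. ∎

### B.6 Proof of Theorem 5

Take $m=9$. Let $N=2^j$ be the least power of two that is at least $144db$. Then $N\le300db\le2^d$. Put $h=d-j$, so that $h+1\le d$. Fix the top $j$ levels of a Gaussian random tree $f$, and fix a basis from the library.

Consider the functions $1_wx^S$, where $w$ has height $h$ and $S$ is a transversal in layers $1,\dots,h$. They are linearly independent. As in Appendix B.5, there are distinct coordinate functionals $\lambda_{w,S}$ of the basis with $\lambda_{w,S}(1_wx^S)\ne0$.

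For each pair $(w,S)$, run the marking procedure of Appendix B.4 with $\lambda_{w,S}$, starting at $w$. Let $K_w$ count the sets $S$ for which some leaf is marked. The variables $K_w$ are independent, and almost surely $f$ has at least $\sum_wK_w$ nonzero coordinates. By (10), $\mathbb EK_w\ge3^h/3$.

To bound the second moment, fix $w$ and let $Y_\ell$ be the number of sets $S$ whose run from $w$ marks $\ell$. Then $K_w\le\sum_\ell Y_\ell$. For a node $u$ of height $r$ in the subtree of $w$,

$$\bar Y_u=\sum_{S\text{ marking }u}(2/m)^{|S_{\le r}|}.$$

If $S$ marks $u$, it has at most three options in each of the layers $r+1,\dots,h$. It misses the layer, contains the feature queried on the path to $u$, or contains the predecessor of that feature. The sum of $(2/m)^{|S'|}$ over transversals $S'$ in the lowest $r$ layers is $3^r$. Thus $\bar Y_u\le3^{h-r}3^r=3^h$.

At each height, $\sum_u\mathbb E\bar Y_u=\mathbb E\sum_\ell Y_\ell=3^h$. Inequality (3) now gives

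$$\mathbb EK_w^2\le2(h+1)9^h\le2d\,9^h .$$

By the lower-tail inequality,

$$\Pr\Big[\sum_wK_w\le\frac{N3^h}6\Big]\le\exp\Big(-\frac N{144d}\Big)\le e^{-b}<2^{-b}.$$

A union bound over the library leaves a tree with more than $N3^h/6=3^dN^{-\alpha}/6$ nonzero coefficients in each basis. ∎

### B.7 Proof of Proposition 2

Take $m=\lfloor n/d\rfloor$. As $m\to\infty$, with probability tending to one all internal nodes of the forest query distinct features.

**Arbitrary bases.** With distinct features and Gaussian leaves, the Möbius recursion of Appendix B.1 holds with equality almost surely, and different trees share only the constant term. So $\mathbb E\|\tilde F\|_0$ tends to $1+T(3^d-1)/2$. Sparsity is an integer, so Theorem 4 gives the claim for large $m$.

**Orthonormal bases.** Keep the queries random, and fix the leaf values to be distinct powers of two, starting from $1$. A *chain* is a set of internal nodes lying on one root-to-leaf path. Counting the nonempty chains by their deepest node shows that there are $k^*=1+T(4^d-1)/3$ chains in all.

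Let $S_\pi$ be the set of features queried by the chain $\pi$. When all queried features are distinct, $2^d\hat F(S_\pi)$ is a nonempty signed sum of distinct powers of two. Hence $|\hat F(S_\pi)|\ge2^{-d}$. Also, $\|F\|$ is bounded in terms of $T$ and $d$.

Suppose $F$ is a combination of fewer than $k^*$ elements of an orthonormal basis. By Cauchy–Schwarz, there is $\theta=\theta(T,d)>0$ such that, for each chain $\pi$, one of these elements $e$ has $|\hat e(S_\pi)|\ge\theta$.

Call two frequencies *linked* if some basis element has Fourier coefficients of magnitude at least $\theta$ at both. By the pigeonhole principle, $S_\pi$ and $S_{\pi'}$ are linked for some $\pi\ne\pi'$. By Parseval's identity in the two bases, each frequency is linked to at most $\theta^{-4}$ frequencies.

Fix $\pi\ne\pi'$, and assume without loss of generality that some node lies in $\pi'\setminus\pi$. Given all other queries, $S_\pi$ is fixed and $S_{\pi'}$ is uniform over $m$ sets. The probability that any pair is linked is therefore at most $(k^*)^2\theta^{-4}/m$. For large $m$, some forest has distinct features and no linked pair. That forest needs at least $k^*$ terms. ∎

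## C Limitations & Future Work

### C.1 Scope of the bounds

Our theorems bound the number of terms in an expansion, and hence the cost of explaining it term by term. They are not time or query lower bounds for all SHAP algorithms. White-box methods such as [8, 15] work directly with the leaves. The leaf indicators of all trees form an overcomplete dictionary with three-term dependencies, which our hypotheses exclude.

The hard forests are random, and trained forests can be far more compressible, as the experiments in [2, 7] show. We have not optimized the constants in Theorem 3. Its statement about SHAP values concerns the uniform background.

### C.2 Remaining gaps

The dependence on the size of the library is matched, up to the stated factors, only for a single tree. For large ensembles, Theorem 3 is tight when $b=O(T)$, and we do not know the answer for all larger $b$. It also remains to determine how the optimal sparsity moves from $4^d$ to $3^d$ as the condition number of the basis grows.
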